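# Magic Exponents and the Cost of Criticality in Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rules a probabilistic context-free grammar needs to keep the mutual information between two symbols within a constant factor of $d^{-k}$ at all separations $d\le D$. We treat $0<k<2$, for texts of fair bits with nonnegative correlations, made of independent sentences of finite mean length. The answer depends on the arithmetic of $k$. If $k$ is one of $1,\frac32,\frac74,\frac{15}8,\dots$, then $O(\log\log D)$ rules suffice. For every other $k$, the least number of rules lies between constant multiples of $(\log D)^{1/18}$ and $\log D$, however finely the probabilities are tuned. Hidden Markov models need $\Theta(\log D)$ states throughout. Recursion therefore gives an exponential saving at the listed exponents and at most a polynomial saving at all others. The lower bound rests on an exact representation of a grammar's correlations by a finite passive circuit.

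## I. Introduction

A power law seen in data extends over a finite range of scales. A model that explains it should reach that range economically.

Lin and Tegmark [1] traced the slow decay of mutual information in text to recursive grammar. They proved exponential decay for hidden Markov models (HMMs), and gave a tree model in which the decay is a power law $d^{-k}$ with adjustable $k$. They left open a sharper criterion for when a grammar is critical.

In their tree, all branches stop after the same number of generations. An ordinary probabilistic context-free grammar (PCFG) has no such clock. Storing the generation number in the nonterminals takes of order $\log D$ rules to reach separation $D$. But an HMM with of order $\log D$ states does equally well by superposing exponentials, an idea that goes back to Bernamont [2]. So the example leaves open whether recursion saves anything.

We settle this, up to polynomial factors in the generic case, for positively correlated binary text with $0<k<2$. In this range the correlations of the limiting power law are not summable. Recursion gives an exponential saving exactly at the *magic exponents*
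$$k=2-2^{1-j},\qquad j=1,2,3,\dots$$

The argument of [1] has been tested on treebanks [3] and studied on fixed trees [4]. Song [5] obtains sharp state counts for linear models of algebraic memory, measured in forecast risk. Powers of two are familiar from nested critical branching processes [6, 8], and Banderier and Drmota [7] proved that the singular exponents of a context-free generating function are dyadic rationals. The results of [6–8] are asymptotic statements about a fixed system. They do not bound the range over which a tuned grammar can imitate some other exponent through a succession of crossovers. Our bound does, uniformly in the rule probabilities. We know of no earlier lower bound of this kind for PCFGs.

Section II states the results and explains the lower bound. Section III constructs the grammars, and Section IV discusses consequences and limitations. The lower bound is proved in the appendices.

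## II. Generic exponents imply large grammars

Our PCFGs are in Chomsky normal form. Each rule $r$ is $A\to BC$ or $A\to a$ and has a real probability $p_r>0$. Every nonterminal is reachable from the start symbol $S$, and the mean sentence length is finite. The *size* $K$ is the number of rules.

The *text* $(X_t)$ is the stationary sequence obtained by concatenating independent sentences. Its statistics are those measured by a sliding window. For a real function $\varphi$ of a letter with mean zero, put
$$\rho(d)=\mathbb E\,\varphi(X_0)\varphi(X_d).$$
When the letters are fair bits $\pm1$ and $\varphi(a)=a$, the rational mutual information of [1] is $\rho(d)^2$. The mutual information $I(d)$, in nats, lies between $\rho(d)^2/2$ and $\rho(d)^2$.

Call a text of fair bits *$k$-critical up to $D$*, with tolerance $\Lambda$, if
$$\rho(d)\ge0\quad\text{and}\quad \Lambda^{-1}d^{-k}\le I(d)\le\Lambda d^{-k}\qquad(1\le d\le D).$$

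**Theorem 1:** Fix $0<k<2$ and any tolerance $\Lambda\ge\Lambda_k$, where $\Lambda_k$ depends only on $k$. Let $K(D)$ be the least size of a PCFG whose text is $k$-critical up to $D$. As $D\to\infty$, with constants depending only on $k$ and $\Lambda$:

1. If $k$ is magic, then $K(D)=O(\log\log D)$.
2. Otherwise, $K(D)=\Omega((\log D)^{1/18})$ and $K(D)=O(\log D)$.
3. In both cases, the least number of states of a stationary HMM that is $k$-critical up to $D$ is $\Theta(\log D)$.

The lower bound needs less than these hypotheses. Define the *susceptibility* at scale $1/\theta$ by
$$\chi(\theta)=\sum_{d\in\mathbb Z}\rho(d)\,e^{-\theta|d|},$$
and let $\mathcal M=\{0,1,\frac12,\frac14,\frac18,\dots\}$.

**Theorem 2:** Let $0<\beta<1$ be at distance $\Delta>0$ from $\mathcal M$. Take any PCFG of size $K$, over any alphabet, and any $\varphi$. Suppose that
$$\Lambda^{-1}\le\theta^\beta\chi(\theta)\le\Lambda\qquad\text{for }\theta_1\le\theta\le\theta_2\le1 .$$
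Then, with an absolute implied constant,
$$\log(\theta_2/\theta_1)=O\big((\Lambda K^2/\Delta^2)^9\big).$$
For a stationary HMM with $K$ states and any $0<\beta<1$, the bound is $O\big(\Lambda K/\min(\beta,1-\beta)^2\big)$.

To deduce the lower bounds in Theorem 1, put $\beta=1-k/2$. This lies in $\mathcal M$ exactly when $k$ is magic. A $k$-critical text has $\rho(d)\asymp d^{\beta-1}$ for $1\le d\le D$. For $\theta\ge D^{-1/2}$, the terms with $|d|>D$ contribute at most $2\sqrt D\,e^{-\sqrt D}$ to $\chi$. Hence $\chi\asymp\theta^{-\beta}$ on $[D^{-1/2},1]$, and Theorem 2 applies with $\log(\theta_2/\theta_1)=\frac12\log D$.

We now describe why Theorem 2 holds. Write $\theta=e^\tau$ and $z=e^{-\theta}$, and let a dot denote $d/d\tau$. If $\ell_A$ is the length of a string derived from $A$, set
$$T_A=\mathbb E\,z^{\ell_A},\qquad u_A=1-T_A,\qquad x_A=\dot u_A/u_A .$$
If each letter is marked independently with probability $1-z$, then $u_A$ is the probability that the string contains a mark. We call $x_A$ the *local exponent* of $A$. The proof has three steps.

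First, $\chi$ is the response of a passive circuit with $O(K)$ variable elements, whose values are determined by $z$ and the $T_A$ (Appendix A). This controls all cancellations between positive and negative values of $\varphi$.

Second, at most scales every local exponent is close to $\mathcal M$ (Appendix B). Tracing marks through a critical branching stage, one counts each split once going down and twice going up. This is what halves the exponent.

Third, a passive circuit can follow an exponent that none of its elements has only by increasing a certain potential, and that potential is $O(K)$ (Appendix C).

## III. Power laws from small grammars

Put $\alpha=k/2\in(0,1)$. We need $\rho(d)\asymp d^{-\alpha}$ for $1\le d\le D$. Constants in this section depend only on $k$.

Both constructions are mixtures. A sentence chooses a module $i$ and a fair sign $\sigma$. Each of its letters is either *coherent*, meaning equal to $\sigma$, or an independent fair bit. Two letters are correlated only if both are coherent and lie in the same sentence. Therefore
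$$\rho(d)=\sum_i\mu_i\,\rho_i(d),\tag{1}$$
where $\rho_i$ is the correlation of a text made of module $i$ alone, and $\mu_i$ is the fraction of letters coming from that module. We can prescribe the $\mu_i$ by choosing module $i$ with probability proportional to $\mu_i$ divided by its mean length.

### A. One module per octave

For $1\le i\le\lceil\log_2D\rceil$, let module $i$ write a run of coherent letters whose length is geometric with mean $2^i$. Take $\mu_i\propto2^{-\alpha i}$. Then
$$\rho(d)\asymp\sum_i2^{-\alpha i}(1-2^{-i})^d\asymp d^{-\alpha}\qquad(1\le d\le D).$$
This standard superposition is both an HMM with $O(\log D)$ states and a PCFG of size $O(\log D)$.

### B. One module for many octaves

Now let $k$ be magic, so that $\alpha=1-\gamma$ with $\gamma=2^{-j}$. The Sibuya generating functions [11]
$$F_l(z)=1-(1-z)^{2^{-l}}$$
satisfy $F_0=z$ and $F_l=\frac12(F_{l-1}+F_l^2)$.

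Given $W\ge2$, put $M=\sqrt W$, $a=1-1/M$ and $t_l=F_l(a)$. The module starts from $S^\sigma$ and has the following rules, for $1\le l\le j$:

| Rules | Probabilities |
|---|---|
| $S^\sigma\to L_0^\sigma\ \mid\ S^\sigma L_j^\sigma$ | $1-t_j,\quad t_j$ |
| $L_l^\sigma\to L_{l-1}^\sigma\ \mid\ N_lL_l^\sigma$ | $t_{l-1}/(2t_l),\quad t_l/2$ |
| $N_l\to N_{l-1}\ \mid\ N_lN_l$ | $t_{l-1}/(2t_l),\quad t_l/2$ |

Each $L_0^\sigma$ writes a block of coherent letters, and each $N_0$ writes a block of independent fair bits. Block lengths are independent and geometric with mean $W$. After conversion to normal form, the module has $O(1)$ rules.

The symbol $L_j^\sigma$ produces a string of blocks of which only the last is coherent. Their number has generating function $F_j(az)/t_j$. The coherent blocks of a sentence thus form a terminating renewal process, with renewal generating function
$$\frac1{1-F_j(az)}=(1-az)^{-\gamma}=\sum_{n\ge0}c_na^nz^n,\qquad c_n\asymp(n+1)^{-\alpha}.$$
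On average a sentence has $M^\gamma$ coherent blocks, out of
$$1+M^\gamma aF_j'(a)=1+\gamma(M-1)$$
blocks in all. The coherent fraction is therefore $\asymp M^{-\alpha}$.

Two letters at separation $d$ are $n$ blocks apart, where $n\sim\mathrm{Bin}(d,1/W)$ is independent of the block types. So the module has correlation
$$\rho_W(d)\asymp M^{-\alpha}\,\mathbb E\big[(n+1)^{-\alpha}a^n\big].$$
The function in brackets is convex in $n$, and Jensen's inequality gives
$$\rho_W(d)\gtrsim M^{-\alpha}\min(1,W/d)^\alpha\qquad(d\le WM).\tag{2}$$
We also have $\mathbb E(n+1)^{-1}\le\min(1,W/d)$ and $\mathbb E\,a^{n/\gamma}\le\mathbb E\,a^n\le e^{-d/(WM)}$. Hölder's inequality then gives, for all $d$,
$$\rho_W(d)\lesssim M^{-\alpha}\min(1,W/d)^\alpha\,e^{-\gamma d/(WM)}.\tag{3}$$

Use the modules $W_i=2^{(3/2)^i}$ for $0\le i\le m$, so that $W_iM_i=W_{i+1}$. Choose $m=O(\log\log D)$ with $W_{m+1}\ge D$. Take $\mu_i\propto M_i^{-\alpha}$; the normalizing constant is $\asymp1$.

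By (2), term $i$ of (1) is $\gtrsim d^{-\alpha}$ for $W_i\le d\le W_{i+1}$, and term $0$ also covers $d=1$. By (3),
$$\rho(d)\lesssim\sum_{W_i>d}W_i^{-\alpha}+d^{-\alpha}\sum_{W_i\le d}e^{-\gamma d/W_{i+1}}\lesssim d^{-\alpha},$$
because $W_{i+1}/W_i\ge\sqrt2$. This proves the upper bounds in Theorem 1.

## IV. Discussion

Every exponent $0<k<1$ is non-magic. This includes the value $1/2$ of the Ising slice shown in [1], and the value near $0.12$ reported for a large English corpus [10]. For a positively correlated binary text with such an exponent, no grammar improves on an HMM, or on the tree of [1], by more than a polynomial in size. At $k=1$, a grammar exponentially smaller than any HMM exists.

The results have the following limits.

1. The lower bound uses the growth of the susceptibility. It does not cover a mutual information curve sustained by correlations of oscillating sign.
2. The power $1/18$ is not optimized, and the bound is an asymptotic one. We do not know whether the truth is $\Theta(\log D)$.
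3. We do not prove that $\log\log D$ is optimal at the magic exponents, and we do not treat $k\ge2$.

## Appendix A: An equivalent circuit

Let $f_A$ be the mean number of nodes labeled $A$ per letter of text. Put $f_r=f_Ap_r$ for a rule with left side $A$, and let $f_*$ be the mean number of sentences per letter.

A *slot* $s$ is one of the two places on the right of a binary rule $r(s)$. We write $A_s$ for the left side of that rule, $B_s$ for the nonterminal in the slot, $\bar s$ for the other slot, and $C_s=B_{\bar s}$. We put $p_s=p_{r(s)}$ and $f_s=f_{r(s)}$. Counting nodes gives
$$f_B=\sum_{s:B_s=B}f_s+f_*\mathbf 1_{B=S}.\tag{A1}$$

**Lemma 1:** There is a real polynomial $Q(\zeta_0,\dots,\zeta_n)$, with $n\le2K+1$, that has degree at most one in each variable and no zeros when all $\operatorname{Re}\zeta_i>0$. Moreover, there is a choice of $t_i\in\{z\}\cup\{T_A\}$ for $1\le i\le n$ such that, at $\zeta_i=(1-t_i)/(1+t_i)$,
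$$\frac{\zeta_0\,\partial_0Q}{Q}=\frac{\zeta_0\chi}{1+\zeta_0\chi}.\tag{A2}$$

*Proof.* A *position* is a rule with a dot somewhere on its right side, as in Earley parsing [12]. Give it weight $f_r$. Add a position $*$ of weight $f_*$ between sentences. These weights define an inner product on functions of positions.

Write $s^-$ and $s^+$ for the positions just before and just after a slot. In this proof only, we include a root slot with $B_s=S$, $f_s=f_*$ and $s^-=s^+=*$. For a function $g$ on positions, define the averages
$$o_A=\sum_{r\text{ with left side }A}p_r\,g(\text{start of }r),\qquad c_A=\sum_{s:B_s=A}\frac{f_s}{f_A}\,g(s^+).$$
Define a linear operator $U$ by
$$
\begin{aligned}
Ug(\text{before a letter})&=z\,g(\text{after that letter}),\\
Ug(\text{end of a rule with left side }A)&=c_A,\\
Ug(s^-)&=o_A+T_A\big(g(s^+)-c_A\big),\qquad A=B_s .
\end{aligned}
$$
Let $\Phi$ equal $\varphi(a)$ at a position just before a letter $a$, and $0$ elsewhere.

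Now let $g(\omega)$ be the mean of $\sum_{m\ge1}z^m\varphi(m\text{th letter after }\omega)$ over occurrences of $\omega$ in the text. Let $R_A$ be the mean of the same sum over a single string derived from $A$. The subtree of a node labeled $A$ is independent of everything outside it. Hence $g=c_A$ at the end of each rule with left side $A$, and
$$g(s^-)=R_A+T_Ag(s^+)\quad(B_s=A),\qquad o_A=R_A+T_Ac_A .$$
Eliminating $R_A$ gives $g=z\Phi+Ug$. Also $\langle\Phi,g\rangle=z\sum_{d\ge0}z^d\rho(d)$ and $\|\Phi\|^2=\rho(0)$. Once $1-U$ is known to be invertible, it follows that
$$\chi=\langle\Phi,(1+U)(1-U)^{-1}\Phi\rangle.\tag{A3}$$

Let $V$ be $U$ with $z$ and all $T_A$ replaced by $1$. Every position is either after a letter, after a slot, or at the start of a rule. By (A1), for any $g$,
$$\|Vg\|^2=\sum_{\text{after letters}}f|g|^2+\sum_s f_s|g(s^+)|^2+\sum_Af_A|o_A|^2\le\|g\|^2 .$$

Furthermore $U=VZ$, where $Z$ acts as follows on mutually orthogonal subspaces:

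- It multiplies functions supported after letters by $z$.
- It multiplies functions of mean zero supported on $\{s^+:B_s=A\}$ by $T_A$.
- It is the identity on the orthogonal complement of these spaces.

Choose real orthonormal bases of the spaces in the first two items. They contain $n\le2K+1$ vectors in total. Give each vector its own complex multiplier $t_i$, with $|t_i|<1$.

We claim that $1-VZ$ is invertible. If $VZg=g$, then $\|Zg\|\ge\|g\|$, so $g$ is orthogonal to all $n$ vectors. Thus $g$ vanishes after letters, $g(s^+)=c_{B_s}$, and $g=Vg$. It follows that $g$ vanishes before letters and $g(s^-)=o_{B_s}$. Then $o_A=\sum_{r=(A\to BC)}p_ro_B$, which forces $o=0$ because derivations terminate. Also $c_A=c_C$ for each rule $A\to BC$, and $c_A=0$ for each rule $A\to a$. Following the rightmost branch of a finite derivation gives $c=0$. Hence $g=0$.

So (A3) holds, and it defines a function $\chi(t_1,\dots,t_n)$ on the polydisc. With $g=(1-VZ)^{-1}\Phi$, we have
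$$\operatorname{Re}\chi=\|g\|^2-\|VZg\|^2\ge0 .$$
Substitute $t_i=(1-\zeta_i)/(1+\zeta_i)$ and set
$$Q=(1+\zeta_0\chi)\,\det(1-VZ)\prod_{i=1}^n(1+\zeta_i).$$
Both $\det(1-VZ)$ and $\det(1-VZ+\Phi\Phi^{\mathsf T})$ are affine in each $t_i$. By the matrix determinant lemma, so is $\chi\det(1-VZ)$. Therefore $Q$ is a polynomial, affine in each variable. It has no zeros in the stated region because $\operatorname{Re}(1/\zeta_0+\chi)>0$. Equation (A2) is immediate. ∎

The same conclusion holds for an HMM with $K$ states, with $n\le K$ and every $t_i=z$. Take $V$ to be the transition operator on $L^2$ of the stationary law, $Z=z$, and $\Phi=\mathbb E[\varphi\mid\text{state}]$. Then (A3) holds after adding the constant $\rho(0)-\|\Phi\|^2\ge0$, which preserves $\operatorname{Re}\chi\ge0$.

## Appendix B: Local exponents are nearly powers of two

In Appendices B and C all implied constants are absolute.

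**Lemma 2:** Let $e(\tau)=\max_A\operatorname{dist}(x_A,\mathcal M)$. On any interval in $(-\infty,0]$ of length $\lambda\ge1$,
$$\int|\dot x_A|\,d\tau=O(K\lambda^{8/9})\ \text{ for each }A,\qquad\int e^2\,d\tau=O(K^2\lambda^{8/9}).$$

Put $w_A=\ddot u_A/u_A=\dot x_A+x_A^2$. With $y=\theta\ell_A$,
$$u_A=\mathbb E(1-e^{-y}),\qquad\dot u_A=\mathbb E\,ye^{-y},\qquad\ddot u_A=\mathbb E(y-y^2)e^{-y}.$$
We have $y\le e^y-1$ and $y^3\le4(e^y-1)$. Together with Cauchy–Schwarz, these give
$$0<x_A\le1,\qquad|w_A|\le3\sqrt{x_A},\qquad|\dot x_A|\le4.\tag{B1}$$

Set $\delta=\lambda^{-2/9}$ and $\kappa=K\sqrt\delta$. We may assume that $\kappa$ is below a small absolute constant, since otherwise (B1) implies the lemma.

### 1. Two Markov chains

Let $b_A$ be the total probability of the rules $A\to a$. The equation $T_A=\sum_{r=(A\to BC)}p_rT_BT_C+b_Az$ gives
$$
\begin{aligned}
u_A&=\textstyle\sum_r p_r(u_BT_C+T_Bu_C+u_Bu_C)+b_A(1-z),\\
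\dot u_A&=\textstyle\sum_r p_r(\dot u_BT_C+T_B\dot u_C)+b_A\theta z,\\
\ddot u_A&=\textstyle\sum_r p_r(\ddot u_BT_C+T_B\ddot u_C-2\dot u_B\dot u_C)+b_A\theta(1-\theta)z .
\end{aligned}\tag{B2}
$$

The *down chain* at $A$ takes one of three steps:

- It *passes* through a slot $s$ with $A_s=A$ and moves to $B_s$, with probability $p_sT_{C_s}u_{B_s}/u_A$.
- It ends by *splitting* at a rule $r=(A\to BC)$, with probability $p_ru_Bu_C/u_A$.
- It ends at a *leaf*, with the remaining probability.

By (B2), the pair $(x,w)$ is harmonic for this chain, with terminal values
$$(0,-2x_Bx_C)\ \text{ at a split},\qquad\frac{\theta z}{1-z}(1,1-\theta)=(1,1)+O(\theta)\ \text{ at a leaf}.$$

The *up chain* at $B$ selects a slot $s$ with $B_s=B$ with probability $f_s/f_B$. It then ends by *colliding* at $s$ with probability $u_{C_s}$, and otherwise moves to $A_s$. With the probability left over in (A1), it selects no slot and ends at the root.

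Let $J_{AB}=\sum_{s:A_s=A,\,B_s=B}p_sT_{C_s}$ and $G=(1-J)^{-1}$. The series $\sum_m J^m$ converges because the mean tree size is finite. The mean number of visits to $B$ from $A$ going down is $G_{AB}u_B/u_A$. The mean number of visits to $A$ from $B$ going up is $G_{AB}f_A/f_B$.

Write $P^\downarrow_A(r)$ for the probability of splitting at $r$, and $P^\uparrow_A(s)$ for the probability of colliding at $s$, starting from $A$. Write $h^\downarrow(A,B)$ and $h^\uparrow(A,B)$ for the probabilities of ever visiting $B$ from $A$, counting time zero. Then
$$P^\downarrow_A(r(s))=\frac{G_{AA_s}\,p_su_{B_s}u_{C_s}}{u_A},\qquad P^\uparrow_A(s)=\frac{G_{B_sA}\,f_su_{C_s}}{f_A},$$
$$h^\downarrow(B,A)=\frac{G_{BA}u_A}{G_{AA}u_B},\qquad h^\uparrow(B,A)=\frac{G_{AB}f_A}{G_{AA}f_B}.$$
Substitution gives two identities linking the chains:
$$\pi_s:=p_su_{C_s}G_{B_sA_s}=P^\uparrow_{A_s}(s)=P^\downarrow_{B_s}(r(s)),\tag{B3}$$
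$$m_{A,s}:=P^\uparrow_A(s)\,h^\uparrow(A_s,A)=P^\downarrow_A(r(s))\,h^\downarrow(B_s,A).\tag{B4}$$
The first expression in (B4) shows that $m_A:=\sum_sm_{A,s}\le1$.

At each visit to $A_s$, splitting at $r(s)$ is $u_{C_s}/T_{C_s}$ times as likely as passing through $s$. So from any start,
$$\Pr(\text{split at }r(s)\text{ without having passed through }s)\le\min(1,u_{C_s}/T_{C_s})\le2u_{C_s}.\tag{B5}$$

### 2. Most scales are good

Let $\Pi=\sum_s\pi_s\in[0,2K]$. Then $\Pi=\operatorname{tr}(GN)$, where $N_{AB}=\sum_{s:A_s=A,\,B_s=B}p_su_{C_s}$. Since $J+N$ is constant, $\dot G=-G\dot NG$. Therefore
$$\dot\Pi=\sum_sx_{C_s}\Big[\pi_s-\sum_{s'}P^\uparrow_{A_s}(s')\,P^\uparrow_{A_{s'}}(s)\Big].$$
A collision at $s$ occurs either at the first selection of $s$ or after a visit to $A_s$. Hence $P^\uparrow_B(s)\le u_{C_s}+h^\uparrow(B,A_s)\pi_s$, and so
$$\dot\Pi+\sum_s\dot u_{C_s}\ \ge\ \sum_sx_{C_s}\pi_s(1-m_{A_s}).$$

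Call $\tau$ *good* if
$$\theta+\sum_A\dot u_A+\sum_sx_{C_s}\pi_s(1-m_{A_s})\le\delta^4.\tag{B6}$$
The left side is nonnegative, and its integral over $(-\infty,0]$ is at most $1+K+4K\le6K$. So the bad scales have measure at most $6K\lambda^{8/9}$.

### 3. Two averaging relations

Fix a good $\tau$. Call $A$ a *pivot* if $m_A\ge1-\delta^3$. A *sample* is a random pair $(\xi,\eta)$ whose possible values are $(0,0)$, $(1,1)$ and the pairs $(x_B,w_B)$. We prove two statements.

**(i)** For every $A$ there is a sample, involving only pivots $B$, such that
$$(x_A,w_A)=\mathbb E(\xi,\eta)+O(\kappa).$$

**(ii)** For every pivot $A$ there is a sample such that
$$(2x_A,\ 2w_A+2x_A^2)=\mathbb E(\xi,\eta)+O(\kappa).$$

*Proof of (i).* Run the down chain from $A$ and stop it at its first visit to a pivot. If it splits at $r(s)$ before that, then $A_s$ is not a pivot, so $x_{C_s}\pi_s\le\delta$ by (B6). By (B3) and (B5),
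$$x_{C_s}P^\downarrow_A(r(s))\le2\dot u_{C_s}+x_{C_s}\pi_s=O(\delta).$$
Replacing the terminal values of all these splits by $(0,0)$, and the leaf value by $(1,1)$, therefore changes the mean by $O(K\delta)$. Harmonicity gives (i).

*Proof of (ii).* If $x_A<\delta$, the sample $(0,0)$ works by (B1). So assume $x_A\ge\delta$, and abbreviate $h(B)=h^\downarrow(B,A)$. We first show that
$$m_{A,s}\ge\delta/2\quad\Longrightarrow\quad u_{B_s}\le2\delta^2\ \text{ and }\ h(C_s)\ge1-12\delta.\tag{B7}$$

By (B4), each of $P^\uparrow_A(s)$, $P^\downarrow_A(r(s))$ and $h(B_s)$ is at least $\delta/2$. Since
$$\sum_{s'}P^\uparrow_A(s')\big(1-h^\uparrow(A_{s'},A)\big)\le1-m_A\le\delta^3,$$
we get $1-h^\uparrow(A_s,A)\le2\delta^2$. Harmonicity gives $x_{B_s}\ge h(B_s)x_A\ge\delta^2/2$. Then (B6) gives $u_{B_s}=\dot u_{B_s}/x_{B_s}\le2\delta^2$.

Cut the down trajectory from $A$ into excursions at its visits to $A$, including the last, unfinished one. Let $E$ be the mean number of excursions that pass through $\bar s$. After the first such pass in an excursion, the chain is at $C_s$ and never returns to $A$ with probability $1-h(C_s)$. This can happen only once, so
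$$E\,(1-h(C_s))\le1 .$$

A split at $r(s)$ can occur in two ways.

- It occurs before the current excursion has passed through $\bar s$. This has total probability $E\,u_{B_s}/T_{B_s}\le4\delta^2E$.
- It occurs afterwards. This has probability $E$ times the probability of splitting at $r(s)$ from $C_s$ without visiting $A$. Apply (B3) to $\bar s$, with row and column $A$ deleted from $J$. It shows that the last probability equals that of colliding at $\bar s$ from $A_s$ without visiting $A$. (Both vanish if $A_s=A$ or $C_s=A$.) This is at most $1-h^\uparrow(A_s,A)\le2\delta^2$.

Thus $\delta/2\le6\delta^2E$, which proves (B7).

Let $\mathcal R$ be the set of rules having a slot with $m_{A,s}\ge\delta$. For such a slot, (B7) and (B4) give $m_{A,\bar s}\ge\delta/2$, so (B7) applies to both slots. Each child $B$ of a rule in $\mathcal R$ therefore satisfies
$$h(B)\ge1-12\delta,\qquad u_B\le2\delta^2,\qquad x_B=x_A+O(\delta),$$
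where the last estimate follows from the first by harmonicity.

Now sum the second expression in (B4) over all slots. Each rule of $\mathcal R$ is counted twice, and the other rules contribute $O(K\delta)$. Since $m_A=1+O(\delta^3)$, we obtain
$$\sum_{r\in\mathcal R}P^\downarrow_A(r)=\tfrac12+O(K\delta).\tag{B8}$$

Run the down chain from $A$ and stop it at the first $B$ with $h(B)<\sqrt\delta$. For $r(s)\in\mathcal R$, such a $B$ has $h^\downarrow(B,B_s)\le h(B)/h(B_s)\le2\sqrt\delta$. By (B5), $P^\downarrow_B(r(s))=O(\sqrt\delta)$. So the stopped chain still splits in $\mathcal R$ with probability $\frac12+O(\kappa)$, and the terminal value there is $(0,-2x_A^2)+O(\delta)$.

For a rule $r(s)\notin\mathcal R$ there are two cases.

- If $h(B_s)\ge\sqrt\delta$, then (B4) gives $P^\downarrow_A(r(s))\le\sqrt\delta$.
- Otherwise a pass through $s$ stops the chain. By (B5), $x_{C_s}$ times the probability that the stopped chain splits at $r(s)$ is at most $2\dot u_{C_s}\le2\delta^4$.

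We may therefore replace the terminal values of all splits outside $\mathcal R$ by $(0,0)$, and the leaf value by $(1,1)$, at a cost $O(\kappa)$. Let $(\xi,\eta)$ be the resulting stopped value, conditioned on not splitting in $\mathcal R$. Harmonicity gives
$$(x_A,w_A)=\tfrac12(0,-2x_A^2)+\tfrac12\,\mathbb E(\xi,\eta)+O(\kappa),$$
which is (ii).

### 4. Proof of Lemma 2

In any sample, $\eta-\xi^2$ equals $0$ or some $\dot x_B$. At a good scale, (i) and (ii) therefore give, respectively,
$$
\begin{aligned}
\dot x_A&=\mathbb E(\eta-\xi^2)+\operatorname{Var}\xi+O(\kappa),\\
2\dot x_A&=\mathbb E(\eta-\xi^2)+\operatorname{Var}\xi+O(\kappa).
\end{aligned}\tag{B9}
$$

Let $v$ be the minimum of $0$ and all the $\dot x_A$, and let $v'$ be the same minimum over pivots only. Then $v\ge v'-O(\kappa)$ and $2v'\ge v-O(\kappa)$. Hence $v\ge-O(\kappa)$.

So $\dot x_A\ge-O(\kappa)$ at good scales, and $\dot x_A\ge-4$ at bad ones. Since $x_A\in[0,1]$,
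$$\int|\dot x_A|\le1+2\int\max(0,-\dot x_A)=O(\kappa\lambda+K\lambda^{8/9})=O(K\lambda^{8/9}).$$

Finally, put $\omega=\kappa+\sum_A|\dot x_A|$. At a good scale, (B9) shows that all the variances are $O(\omega)$. In each sample, some value of $\xi$ is then within $O(\sqrt\omega)$ of $\mathbb E\xi$.

Let $e'$ be the largest distance from $\mathcal M$ among the pivots, or $0$ if there are none. Statement (i) gives $e\le e'+O(\sqrt\omega)$. Because $\frac12\mathcal M\subset\mathcal M$, statement (ii) gives $2e'\le e+O(\sqrt\omega)$. Hence $e^2=O(\omega)$ at good scales. Integrating, and using $e\le1$ at bad scales, completes the proof. ∎

## Appendix C: Proof of Theorem 2

Take $Q$ from Lemma 1. For positive $\zeta$, put
$$y_i=\log\zeta_i,\qquad q_i=\frac{\partial\log|Q|}{\partial y_i},\qquad H_{ij}=\frac{\partial q_i}{\partial y_j}.$$
The matrix $H$ is symmetric. The next lemma is a half-plane version of the correlation bound of Alimohammadi, Anari, Shiragur and Vuong [9, Theorem 17]. We include a proof with the constant that we need.

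**Lemma 3:** We have $0\le q_i\le1$ and $\sum_{j\ne i}|H_{ij}|\le H_{ii}=q_i(1-q_i)$.

*Proof.* Write $Q=a+\zeta_ib$, with $a$ and $b$ independent of $\zeta_i$. Then $1-2q_i=(a-\zeta_ib)/(a+\zeta_ib)$, and $H_{ii}=q_i(1-q_i)$.

Keep $\zeta_i>0$ fixed and let the other variables range over the right half-plane. The absence of zeros implies $\operatorname{Re}(a\bar b)\ge0$, so $|1-2q_i|\le1$.

Replace each other $\zeta_j$ by $\zeta_j(1+\sigma_jv)/(1-\sigma_jv)$, where $\sigma_j=\pm1$ is the sign of $H_{ij}$. Then $1-2q_i$ becomes an analytic function $\psi(v)$ on the unit disc, bounded by $1$. The Schwarz–Pick inequality gives
$$4\sum_{j\ne i}|H_{ij}|=|\psi'(0)|\le1-\psi(0)^2=4q_i(1-q_i).\qquad∎$$

For a vector $x$ with nonnegative entries, Lemma 3 implies
$$
\begin{aligned}
x^{\mathsf T}Hx&\ge\sum_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\Big)x_i^2+\sum_{i<j}|H_{ij}|(x_i-x_j)^2\\
&\ge H_{00}\min\Big(x_0^2,\ \min_{j\ge1}(x_0-x_j)^2\Big).
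\end{aligned}\tag{C1}
$$

Let $\tau$ run over $[\log\theta_1,\log\theta_2]$. We may assume that this interval has length $\lambda\ge1$. Give $\zeta_1,\dots,\zeta_n$ their values from Lemma 1, and choose $\zeta_0=\theta^\beta$. By hypothesis $\zeta_0\chi\in[\Lambda^{-1},\Lambda]$, so (A2) gives
$$H_{00}\ge\frac1{4\Lambda}\quad\text{throughout the interval}.$$

Set $x_0=\beta=\dot y_0$. For $i\ge1$ there are two cases.

- If $t_i=T_A$, set $x_i=x_A$. Then $\dot y_i-x_i=\dot u_A/(2-u_A)$.
- If $t_i=z$, set $x_i=1$. Then $\dot y_i=\theta/\sinh\theta$.

In both cases $\int|\dot y_i-x_i|\,d\tau\le1$.

Consider the potential
$$\Psi=\sum_{i=0}^nx_iq_i\in[0,n+1].$$
Its derivative is
$$\dot\Psi=x^{\mathsf T}Hx+x^{\mathsf T}H(\dot y-x)+\sum_i\dot x_iq_i .$$
By Lemma 3, each column of $H$ has absolute sum at most $1/2$. Integrating and applying Lemma 2 gives
$$\int x^{\mathsf T}Hx\,d\tau\le O(K)+\sum_i\int|\dot x_i|\,d\tau=O(K^2\lambda^{8/9}).\tag{C2}$$

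On the other hand, $\beta\ge\Delta$ and $\Delta\le|\beta-x_j|+e$ for each $j\ge1$. So (C1) gives
$$x^{\mathsf T}Hx\ge\frac{\Delta^2/2-e^2}{4\Lambda}.$$
Combining this with (C2) and the bound on $\int e^2$ in Lemma 2, we get
$$\frac{\lambda\Delta^2}{\Lambda}=O(K^2\lambda^{8/9}),\qquad\text{that is,}\qquad\lambda=O\big((\Lambda K^2/\Delta^2)^9\big).$$

For an HMM, $x_i=1$ for all $i\ge1$. The left side of (C2) is then $O(K)$, while (C1) bounds it below by $\lambda\min(\beta,1-\beta)^2/(4\Lambda)$. This completes the proof of Theorem 2, and with it Theorem 1. ∎
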